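# The Value of Sample Reuse for Smooth Averages of Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal Polyak method (`ProxSPS`) finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ oracle calls when the sampled losses are weakly convex, their average is smooth, and the gradient variance is bounded. The samples need not be smooth, so the usual theory of variance reduction does not apply. We show that the optimal exponent under these assumptions depends on how often a sample may be revisited.

Suppose that each sample may be queried at most $R$ times and that its weak convexity modulus is known. In dimension $n$, with any closed convex regularizer, $\tilde O(n\epsilon^{-4}/R+n^{5/4}\epsilon^{-3})$ calls suffice, counting every repeated evaluation. Conversely, for $n\gtrsim\log^2(1/\epsilon)$, every randomized algorithm needs $\tilde\Omega(\epsilon^{-4}/R+\min\{\sqrt n\,\epsilon^{-3},\epsilon^{-4}\})$ calls. In polylogarithmic dimension above this threshold, the complexity is therefore $\tilde\Theta(\epsilon^{-4}/R+\epsilon^{-3})$. If the gradient noise is uniformly bounded, two queries per sample attain the lower bound $\min\{\sqrt n\,\epsilon^{-3},\epsilon^{-4}\}$ up to logarithms.

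## 1 Introduction

We study the regularized stochastic problem
$$
\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\qquad f(x):=\mathbb E[f(x;S)], \tag{1}
$$
where $\varphi$ is convex, $f$ is smooth and possibly nonconvex, and each loss $f(\cdot;s)$ is weakly convex. This combination arises when averaging over the data removes the kinks of the individual losses. The simplest example is $f(x;s)=|x-s|$ with $S$ having a bounded density. Absolute-value and quantile losses of smooth models with noisy labels behave in the same way.

### 1.1 Background and Contributions

**Smoothness of the average.** Schaipp, Gower and Ulbrich (2023, Thm. 8) analyze `ProxSPS` for (1) under bounded gradient variance and obtain the complexity $O(\epsilon^{-4})$. They point out that their analysis needs smoothness only of $f$, and weak convexity of the samples. Variance reduction achieves $O(\epsilon^{-3})$ (Fang et al., 2018; Cutkosky and Orabona, 2019), but requires mean-square smoothness:
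$$
\mathbb E\|\nabla f(x;S)-\nabla f(y;S)\|^2\le \bar L^2\|x-y\|^2. \tag{2}
$$
Condition (2) already fails for $|x-s|$. Davis and Drusvyatskiy (2019) ask whether improvements beyond $\epsilon^{-4}$ are possible for nonsmooth weakly convex losses.

*Contribution.* When the average is smooth and the weak convexity moduli are known, bounded variance suffices for the complexity $\tilde O(n^{5/4}\epsilon^{-3})$ (Theorem 5). Under uniformly bounded noise we obtain $\tilde O(\sqrt n\,\epsilon^{-3})$ (Theorem 4). Both results use the gap between a loss and its lower model. This gap is nonnegative for each sample, and smoothness of $f$ makes it small on average.

**Revisiting samples.** `SGD` and `ProxSPS` query each drawn sample once. The online versions of `SPIDER` and `STORM` query it twice. For the standard smooth problem classes this is optimal, even against algorithms that may return to any earlier sample (Arjevani et al., 2023).

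*Contribution.* For (1), returning to old samples changes the exponent. In dimension $n\gtrsim\log^2(1/\epsilon)$, an algorithm that queries each sample at most $R$ times needs $\tilde\Omega(\epsilon^{-4}/R)$ calls (Theorem 6). Our method matches this bound up to powers of $n$ and logarithms, until $R$ reaches order $1/\epsilon$. To our knowledge, this is the first polynomial separation between bounded and unrestricted sample reuse in the oracle complexity of smooth nonconvex stochastic optimization.

**Dependence on the dimension.** The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) use dimension polynomial in $1/\epsilon$. They do not determine the exponent when polynomial factors in $n$ are allowed.

*Contribution.* For $n\gtrsim\log^2(1/\epsilon)$ we prove the lower bound $\tilde\Omega(\min\{\sqrt n\,\epsilon^{-3},\epsilon^{-4}\})$, with unrestricted reuse and bounded noise. Thus the exponent 3 is optimal among bounds polynomial in $n$. Up to logarithms, the `ProxSPS` guarantee is optimal among dimension-free bounds.

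Section 3 treats bounded noise, Section 4 treats bounded variance, and Section 5 states the lower bounds. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The letters $C,c$ denote positive universal constants that may change between occurrences. A tilde hides logarithmic factors in the problem parameters, the dimension and the failure probability.

For an integer $k\ge1$, let $2^{j(k)}$ be the largest power of two dividing $k$, and put $k^\pm:=k\pm2^{j(k)}$.

### 2.2 General assumptions

**Assumption 1.** The function $\varphi$ is proper, closed and convex, $f$ is $L$-smooth on $\mathbb R^n$, and $\psi(x_{\rm init})-\inf\psi\le\Delta$.

**Assumption 2.** Each $f(\cdot;s):\mathbb R^n\to\mathbb R$ is $\rho_s$-weakly convex, meaning that $f(\cdot;s)+\frac{\rho_s}{2}\|\cdot\|^2$ is convex. Moreover, $\mathbb E[\rho_S]\le L$.

**Assumption 3.** A measurable selection $g(x;s)\in\partial f(x;s)$ satisfies $\mathbb E\|g(x;S)-\nabla f(x)\|^2\le\sigma^2$ for all $x\in\mathbb R^n$.

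Taking expectations in the subgradient inequality shows that $\mathbb E[g(x;S)]=\nabla f(x)$. We say that the noise is *bounded* if $\|g(x;s)-\nabla f(x)\|\le\sigma$ for all $x$ and $s$.

A point $x$ is *$\epsilon$-stationary* if $\|\mathcal G(x)\|\le\epsilon$, where
$$
\mathcal G(x):=L\big(x-\operatorname{prox}_{\varphi/L}(x-\nabla f(x)/L)\big).
$$
For $\varphi=0$ this is $\nabla f(x)$. In general, its norm is within universal factors of the gradient norm of the Moreau envelope of $\psi$ with parameter $1/(2L)$ (Drusvyatskiy and Paquette, 2019, Thm. 4.5). We assume $0<\epsilon\le\sigma$.

**Oracle.** Let $S_1,S_2,\dots$ be i.i.d. copies of $S$. A query is a pair $(i,x)$, and its answer is $(f(x;S_i),g(x;S_i),\rho_{S_i})$. The last entry carries no information if one uses a common modulus for all samples.

Algorithms may be adaptive and randomized, and they know $\varphi,x_{\rm init},L,\Delta,\sigma,\epsilon$. An algorithm has *reuse $R$* if no index $i$ occurs in more than $R$ queries. We allow $R=\infty$.

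Let $\mathsf K_R(n,\epsilon)$ be the smallest query budget with which some algorithm of reuse $R$ returns an $\epsilon$-stationary point, with probability at least $2/3$, on every instance satisfying Assumptions 1–3. Define $\mathsf K_R^{\rm b}(n,\epsilon)$ in the same way for instances with bounded noise.

### 2.3 The gap of the lower model

Define
$$
D_s(x,y):=f(y;s)-f(x;s)-\langle g(x;s),y-x\rangle+\tfrac{\rho_s}{2}\|y-x\|^2 .
$$
Assumptions 1 and 2 give
$$
D_s(x,y)\ge0,\qquad \mathbb E[D_S(x,y)]\le L\|y-x\|^2. \tag{3}
$$
The function $D_s(x,\cdot)$ is convex, and $\xi:=g(y;s)-g(x;s)+\rho_s(y-x)$ is a subgradient at $y$. Hence
$$
D_s(x,w)\ge\langle\xi,w-y\rangle\qquad\text{for all }w\in\mathbb R^n. \tag{4}
$$

Our substitute for (2) is an averaged form of the classical fact that monotone maps have locally bounded variation (Alberti and Ambrosio, 1999).

**Lemma 1.** *For all $x,y$, we have $\mathbb E\|g(y;S)-g(x;S)\|\le7\sqrt n\,L\|y-x\|$.*

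*Proof.* Let $r=\|y-x\|>0$ and let $e$ be a unit vector. By (3) and (4),
$$
r\,\mathbb E|\langle\xi,e\rangle|\le\mathbb E[D_S(x,y+re)+D_S(x,y-re)]\le4Lr^2 .
$$
The average of $|\langle\xi,e\rangle|$ over the unit sphere is at least $\sqrt{2/(\pi n)}\,\|\xi\|$. Thus $\mathbb E\|\xi\|\le6\sqrt n\,Lr$. Adding $\mathbb E[\rho_S]r\le Lr$ proves the claim. ∎

The gap also reveals in advance which samples can change much within a ball. For a center $z$, a radius $r$ and independent standard Gaussian vectors $Z_1,\dots,Z_\Lambda$, put
$$
\omega(s):=\rho_sr+\frac1r\sum_{l=1}^{\Lambda}D_s(z,z+4rZ_l). \tag{5}
$$
Computing $\omega(s)$ takes $\Lambda+1$ queries.

**Lemma 2.** *We have $\mathbb E[\omega(S)]\le17\Lambda nLr$. If $Y$ is a finite set of points within distance $r$ of $z$, then for each $s$, with probability at least $1-0.7^\Lambda$,*
$$
\max_{y\in Y}\|g(y;s)-g(z;s)\|\le\omega(s).
$$

*Proof.* The first claim follows from (3). For the second, fix a maximizing $y$ and define $\xi$ with $x=z$. By (4),
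$$
D_s(z,z+4rZ_l)\ge r\big(4\langle\xi,Z_l\rangle-\|\xi\|\big).
$$
Independently for each $l$, we have $\langle\xi,Z_l\rangle\ge\|\xi\|/2$ with probability at least $0.3$. If this happens once, then $\omega(s)\ge\rho_sr+\|\xi\|\ge\|g(y;s)-g(z;s)\|$. ∎

## 3 The case of bounded noise

Rescaling the variable and the objective preserves $L\Delta/\epsilon^2$ and $\sigma/\epsilon$. In the algorithms and their analysis we choose units with
$$
L=1,\qquad\epsilon=12 .
$$
The theorems are stated in the original units. For a failure probability $\delta\in(0,1)$, set $\Lambda:=\lceil C\log(n\sigma(2+\Delta)/\delta)\rceil$ with $C$ large.

Both of our methods use the following template. Its binary pattern of reference points follows nested and tree-based variance reduction (Zhou et al., 2018; Asi et al., 2021).

> **Algorithm 1**
>
> **Require:** $x_{\rm init}$ and an epoch length $q$ that is a power of two.
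>
> Repeat the following epoch, for at most $\lfloor\Delta\rfloor+1$ inner steps in total.
>
> 1. Denote the current point by $z=x^0$. Compute a median-of-means estimate $v^0$ of $\nabla f(z)$ from $\lceil C\sigma^2\Lambda\rceil$ fresh samples.
> 2. For $k=0,\dots,q-1$:
>    - If $k\ge1$, compute an estimate $u^k$ of $\nabla f(x^k)-\nabla f(x^{k^-})$ and set $v^k=v^{k^-}+u^k$.
>    - Set $d^k=\operatorname{prox}_\varphi(x^k-v^k)-x^k$.
>    - If $\|d^k\|\le7$, **return** $x^k$. Otherwise set $x^{k+1}=x^k+d^k/\|d^k\|$.

For $k<q$, the chain $k,k^-,(k^-)^-,\dots,0$ has at most $\log_2q$ links. Moreover,
$$
\|x^k-x^{k^-}\|\le2^{j(k)},\qquad\sum_{k=1}^{q-1}2^{j(k)}=\tfrac q2\log_2q. \tag{6}
$$

**Lemma 3.** *If $\|v^k-\nabla f(x^k)\|\le5$ at every step, then Algorithm 1 returns a 12-stationary point within $1+\Delta/q$ epochs.*

*Proof.* We drop the index $k$. The proximal map is nonexpansive, so $\|\mathcal G(x)\|\le\|d\|+5$. This proves stationarity of a returned point.

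Since $-(v+d)\in\partial\varphi(x+d)$, we have $\varphi(x+d)-\varphi(x)+\langle v,d\rangle\le-\|d\|^2$. If $\|d\|>7$, convexity of $\varphi$ and smoothness of $f$ give
$$
\psi(x+d/\|d\|)-\psi(x)\le-\|d\|+5+\tfrac12\le-1 .
$$
This can happen at most $\Delta$ times. ∎

**Theorem 4.** *Let Assumptions 1–3 hold with bounded noise. There is an algorithm of reuse 2 that returns an $\epsilon$-stationary point with probability at least $1-\delta$, using*
$$
\tilde O\left(\frac{\sigma^2}{\epsilon^2}+\min\left\{\frac{\sqrt n\,L\Delta\sigma}{\epsilon^3},\ \frac{L\Delta\sigma^2}{\epsilon^4}\right\}\right)
$$
*queries. It does not use the values $\rho_s$.*

*Proof.* Let $q$ be the largest power of two not exceeding $\max\{1,\sigma/\sqrt n\}$. Let $u^k$ be the average of $N_k=\lceil C\sigma\sqrt n\,2^{j(k)}\Lambda^3\rceil$ fresh copies of
$$
X=g(x^k;S)-g(x^{k^-};S).
$$
We have $\|X\|\le2\sigma+q\le3\sigma$. Conditionally on the past, Lemma 1 therefore gives $\mathbb E\|X\|^2\le21\sigma\sqrt n\,2^{j(k)}$.

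By Lemma 10(a), the error of $u^k$ is at most $1/\Lambda$, except with probability $2e^{-\Lambda}$. By Lemma 10(b), the error of $v^0$ is at most 1, except with probability $e^{-\Lambda}$. Since $\log_2q\le\Lambda$, a union bound shows that all $v^k$ have error at most 2 with probability at least $1-\delta$.

By (6), an epoch costs $\tilde O(\sigma^2)$ queries. Lemma 3 completes the proof. ∎

## 4 The case of bounded variance

Under Assumption 3 alone, a change in $\nabla f$ may be carried entirely by rare samples with very large gradients. Finding such samples anew at every step is too expensive. We identify them once per epoch with (5) and then replay them.

### 4.1 Replay with priorities

Let $\Pi$ be the projection onto the ball of radius $\kappa:=3\sigma^2$ around the origin, and set $W:=40\Lambda nq$.

> **Algorithm 2** (the estimates $u^k$ for one epoch of Algorithm 1)
>
> **At the start of the epoch:**
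>
> 1. Draw a fresh pool $S_1,\dots,S_M$ with $M=\lceil Cn\Lambda\sigma^2\rceil$.
> 2. Compute $\omega(S_i)$ by (5), with center $z$, radius $q$, and independent Gaussian vectors for each $i$.
> 3. Set $w_i=1+\min\{\kappa,\omega(S_i)\}$ and $\bar w=\frac1M\sum_iw_i$.
>
> Write $h_i(y):=\Pi\big(g(y;S_i)-g(z;S_i)\big)$ and $y^0:=z$.
>
> **At step $k\ge1$:**
>
> 1. Round $x^k$ to a nearest point $y^k$ of the lattice $z+n^{-1/2}\mathbb Z^n$.
> 2. Draw $N_k=\lceil CW\sqrt n\,2^{j(k)}\Lambda^3\rceil$ independent indices $I$, with $\mathbb P(I=i)=w_i/(M\bar w)$.
> 3. Let $u^k$ be the average of the vectors $\frac{\bar w}{w_I}\big(h_I(y^k)-h_I(y^{k^-})\big)$.
>
> Answers are stored, so no sample is queried twice at the same point.

Importance sampling is standard when the samples have known smoothness constants (Xiao and Zhang, 2014). Here these constants may be infinite, and the measured model gaps take their place.

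### 4.2 Convergence analysis

**Theorem 5.** *Let Assumptions 1–3 hold, with $\rho_s$ supplied by the oracle, and let $1\le R\le\infty$. There is an algorithm of reuse $R$ that returns an $\epsilon$-stationary point with probability at least $1-\delta$, using*
$$
\tilde O\left(\frac{n\sigma^2}{\epsilon^2}+\frac{nL\Delta\sigma^2}{R\,\epsilon^4}+\frac{n^{5/4}L\Delta\sigma}{\epsilon^3}\right)
$$
*queries.*

The proof is in Appendix A.1. An epoch costs about as much as one pass over its pool, while providing $q$ accurate gradients. Its length is limited by the permitted reuse and by the growth of the priorities with the radius.

## 5 Lower bounds

**Theorem 6.** *There are universal constants $C,c>0$ with the following property. Fix $L,\Delta,\sigma>0$. For all sufficiently small $\epsilon$, all $n\ge C\log^2(1/\epsilon)$ and all $R\ge1$,*
$$
\mathsf K_R(n,\epsilon)\ge\frac{c}{\log^{11}(1/\epsilon)}\,\frac{L\Delta\sigma^2}{R\,\epsilon^4}, \tag{7}
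$$
$$
\mathsf K^{\rm b}_\infty(n,\epsilon)\ge\frac{c}{\log^{11}(1/\epsilon)}\min\left\{\frac{\sqrt n\,L\Delta\sigma}{\epsilon^3},\ \frac{L\Delta\sigma^2}{\epsilon^4}\right\}. \tag{8}
$$
*Both bounds hold already for $\varphi=0$ and nonnegative differentiable losses with $\rho_s=L$.*

The proof is in Appendices A.2–A.4. It uses a long sequence of stages, each of which requires finding a hidden vector. For (7), all these vectors are stored in one rare convex term, each at its own secret address. An address becomes visible only when its stage is reached, so one query to a rare sample yields at most one stage of progress. For (8), each query reveals only a weakly biased sign.

Since $\mathsf K_R\ge\mathsf K_\infty^{\rm b}$, Theorems 4–6 give the following.

**Corollary 7.** *Fix $L,\Delta,\sigma>0$, let $\epsilon\to0$, and let $n\ge C\log^2(1/\epsilon)$.*

*a) If $n$ is at most a fixed power of $\log(1/\epsilon)$, then for every $R\ge1$,*
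$$
\mathsf K_R(n,\epsilon)=\tilde\Theta\big(\epsilon^{-4}/R+\epsilon^{-3}\big).
$$

*b) With no upper restriction on $n$, for every $R\ge2$,*
$$
\mathsf K_R^{\rm b}(n,\epsilon)=\tilde\Theta\big(\min\{\sqrt n\,\epsilon^{-3},\epsilon^{-4}\}\big).
$$

### 5.1 Comparison to existing theory

Our hard instances satisfy the hypotheses of Theorem 8 in Schaipp et al. (2023). Its exponent therefore cannot be improved by changing the step sizes, adding momentum, or evaluating each sample at a bounded number of points. With replay, Theorem 5 improves that bound when $n\ll\epsilon^{-4/5}$, up to logarithms.

Uniform convergence results (Davis and Drusvyatskiy, 2022; Ruan, 2024) bound the number of distinct samples needed. They do not by themselves reduce the number of evaluations. A full pass over $n\epsilon^{-2}$ samples at each of $\epsilon^{-2}$ steps still costs $n\epsilon^{-4}$ queries.

Li and Pan (2026) and Liu (2026) prove lower bounds of order $\epsilon^{-4}$ for Lipschitz weakly convex objectives in high dimension. There the difficulty comes from nonsmoothness of the objective itself, which Assumption 1 excludes.

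## 6 Conclusion

For a smooth average of weakly convex losses with known moduli and bounded gradient variance, the exponent 3 is attainable at a polynomial cost in the dimension. Above squared-logarithmic dimension, attaining it requires querying some samples about $1/\epsilon$ times, up to powers of $n$ and logarithms. Bounded noise removes the need for replay.

Some questions remain. Under bounded variance, our bounds leave the power of $n$ in the $\epsilon^{-3}$ term between $1/2$ and $5/4$. Theorem 5 does not cover unknown moduli for which only the mean is bounded. The lower bounds do not cover constant dimension. We have not tested the methods numerically.

## A Missing Proofs

### A.1 Proof of Theorem 5

We use the units of Section 3. The claimed bound is then $\tilde O(n\sigma^2+n\sigma^2\Delta/R+n^{5/4}\sigma\Delta)$.

If $R<2\Lambda$ or $\sigma<n^{1/4}$, run Algorithm 1 with $q=1$ and no pool. It has reuse 1 and costs $O(\Lambda\sigma^2(1+\Delta))$ queries, which is within the bound. It succeeds by Lemmas 3 and 10(b).

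Otherwise, let $q$ be the largest power of two not exceeding $\min\{R/2,\sigma/n^{1/4}\}$, and use Algorithm 2. A pool sample is queried at $\Lambda$ Gaussian points and at most $q$ lattice points, including $z$. The reuse is thus at most $\Lambda+q\le R$.

Fix an epoch and condition on its past. Since $\|y^k-x^k\|\le1/2$, all the points $y^k$ lie in
$$
Y:=\{y\in z+n^{-1/2}\mathbb Z^n:\|y-z\|\le q\}.
$$
We have $|Y|\le(3q\sqrt n)^n$, and hence $|Y|^2e^{-n\Lambda}\le e^{-\Lambda/2}$.

**Step 1: the pool.** We claim that, except with probability $Ce^{-\Lambda/2}+M\cdot0.7^\Lambda$, the following hold for all $y,y'\in Y$ and all $i$:
$$
\Big\|\frac1M\sum_ih_i(y)-\big(\nabla f(y)-\nabla f(z)\big)\Big\|\le2, \tag{9}
$$
$$
\frac1M\sum_i\|h_i(y)-h_i(y')\|\le14\sqrt n\,\|y-y'\|+1, \tag{10}
$$
$$
\|h_i(y)\|\le w_i,\qquad\bar w\le W. \tag{11}
$$

For (9), note that $\mathbb E\|g(y;S)-g(z;S)\|^2\le(2\sigma+q)^2\le9\sigma^2$. Since $(t-\kappa)_+\le t^2/(4\kappa)$, the projection $\Pi$ changes the mean of this difference by at most 1. Lemma 10(a) with $t=n\Lambda$ bounds the sampling error by 1. Take a union bound over $Y$.

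For (10), the summands lie in $[0,2\kappa]$. Their mean is at most $7\sqrt n\|y-y'\|$, by Lemma 1 and nonexpansiveness of $\Pi$. Apply the scalar part of Lemma 10(a) with $t=n\Lambda$, and take a union bound over pairs.

The first part of (11) follows from Lemma 2 and a union bound over the pool. The $w_i$ are i.i.d., bounded by $1+\kappa$, and have mean at most $1+17\Lambda nq$. The scalar part of Lemma 10(a) gives the second part.

**Step 2: the increments.** Fix a pool and priorities satisfying (9)–(11), and condition on everything before the indices of step $k$ are drawn. The vector
$$
X=\frac{\bar w}{w_I}\big(h_I(y^k)-h_I(y^{k^-})\big)
$$
has mean $\frac1M\sum_i\big(h_i(y^k)-h_i(y^{k^-})\big)$. Since $\|y^k-y^{k^-}\|\le2^{j(k)+1}$, properties (10) and (11) give
$$
\|X\|\le2W,\qquad\mathbb E\|X\|\le29\sqrt n\,2^{j(k)},\qquad\mathbb E\|X\|^2\le58W\sqrt n\,2^{j(k)}.
$$
By Lemma 10(a), $\|u^k-\mathbb EX\|\le1/\Lambda$, except with probability $2e^{-\Lambda}$. The points $y^k$ depend on the pool, but (9)–(11) hold uniformly on $Y$.

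**Step 3: accuracy and cost.** Along the chain $k,k^-,\dots,0$, the means in Step 2 telescope to $\frac1M\sum_ih_i(y^k)$, because $h_i(z)=0$. The error of $v^k$ therefore has four parts:

- at most 1 from $v^0$, by Lemma 10(b);
- at most 1 from the increments;
- at most 2 from (9);
- at most $1/2$ from rounding.

By the choice of $\Lambda$ and a union bound over the epochs, Lemma 3 applies with probability at least $1-\delta$.

By (6), an epoch costs
$$
O\Big(\Lambda\sigma^2+\Lambda M+\sum_{k=1}^{q-1}N_k\Big)=\tilde O(n\sigma^2+n^{3/2}q^2)=\tilde O(n\sigma^2)
$$
queries. There are at most $1+\Delta/q$ epochs, and $1/q\le4/R+2n^{1/4}/\sigma$. ∎

### A.2 A long descent in low dimension

The notation from here to the end of Appendix A is independent of the algorithms. We hide later stages under a maximum, as in Nemirovski (1994), and use random hidden directions, as in Carmon et al. (2020). To keep the dimension small, we recycle coordinates according to the binary indexing of Fenwick (1994).

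**Building blocks.** Define
$$
\Gamma(r)=\begin{cases}0,&r\le0,\\ r^2/2,&0\le r\le1,\\ r-1/2,&r\ge1.\end{cases}
$$
Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to 1 on the ball of radius $1/4$ and to 0 outside the ball of radius $1/2$. We use the same profile in every dimension. For a unit vector $v$, put
$$
E_v(u,y):=\chi(u)\,\chi(y/4)\,\langle v,y\rangle .
$$
Fix a universal $C_1\ge1$ that bounds the norms of the gradients and Hessians of $\chi$ and $E_v$. Set $C_2=C_1+1$ and $\beta=1/(800C_2)$.

**Hidden vectors.** The parameters are $T=2^J\ge4$, a real number $\ell\ge1$, and integers $m\ge d$. Write
$$
x=(u,y,z_0,\dots,z_{J-1})\in\mathbb R^d\times\mathbb R^m\times(\mathbb R^d)^J,
$$
$$
\mathcal X:=\{x:\|u\|\le\ell,\ \|y\|_\infty\le m^{-1/2}\}.
$$
For $1\le t<T$, draw $b_t$ and $c_t/\ell$ uniformly from $\{\pm d^{-1/2}\}^d$, and $v_t$ uniformly from $\{\pm m^{-1/2}\}^m$, all independently.

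Let $\mathcal E$ be the event that, within each of these three families of unit vectors, all pairwise inner products are at most $1/4$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le3T^2e^{-d/32}$. On $\mathcal E$, the closed balls of radius $\ell/2$ around the $c_t$ are disjoint.

**The function.** Let $U(t)$ consist of those terms of $t,t^+,(t^+)^+,\dots$ that are smaller than $T$. The value of $j(\cdot)$ strictly increases along this sequence, so $|U(t)|\le J$. Also $(a^+)^-\le a^-$, which gives
$$
a\in U(t)\quad\Longrightarrow\quad a^-<t\le a. \tag{12}
$$
For $1\le a<T$, define the concave functions
$$
\pi_a:=5\langle b_a,z_{j(a)}\rangle-4\|z_{j(a)}\|-16,\qquad\hat\pi_a:=\pi_a+20\langle v_a,y\rangle .
$$
With $A:=2C_2\ell+22J$, define the *pieces*
$$
P_t:=-At+C_2\|u-c_t\|-\Gamma(\hat\pi_t)-\sum_{a\in U(t)\setminus\{t\}}\Gamma(\pi_a)\quad(t<T),\qquad P_T:=-AT .
$$
Finally, put $\beta_j:=\beta(J-j)/J^2$, so that $\sum_j\beta_j\le\beta$, and define
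$$
F:=\max_{1\le t\le T}P_t+\sum_{j=0}^{J-1}\beta_j\|z_j\|,\qquad
B_0:=-\sum_{t<T}\chi\Big(\frac{u-c_t}{\ell}\Big)\langle v_t,y\rangle .
$$

The functions $\pi_a$ and $\hat\pi_a$ are 22-Lipschitz. Since $\Gamma$ is nondecreasing and 1-smooth, each term $-\Gamma(\cdot)$ is $22^2$-weakly convex. Within a piece, these terms depend on disjoint blocks of variables. Hence $F$ is $22^2$-weakly convex and $C\sqrt J$-Lipschitz. We write $\iota_{\mathcal X}$ for the convex indicator of $\mathcal X$.

**Lemma 8.** *There is a universal $c_0\in(0,1]$ such that the following holds on $\mathcal E$. If $x\in\mathcal X$ and $P_T(x)<\max_tP_t(x)$, then every subgradient of $F+B_0+\iota_{\mathcal X}$ at $x$ has norm at least $c_0/J^2$.*

*Proof.* It suffices to find a feasible direction whose one-sided derivative, divided by its norm, is at most $-c_0/J^2$. A piece is *active* if it attains the maximum. The *arguments* of a piece are the quantities to which it applies $\Gamma$.

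Call an index $a$ *live* if $\max\{\pi_a,\hat\pi_a\}>0$. On $\mathcal E$, distinct indices satisfy $\|b_a+b_{a'}\|\le1.6$ and $\|v_a+v_{a'}\|\le1.6$. If $j(a)=j(a')$, it follows that
$$
\max\{\pi_a,\hat\pi_a\}+\max\{\pi_{a'},\hat\pi_{a'}\}\le0 .
$$
Thus each block $z_j$ has at most one live index. Terms whose index is not live have derivative zero in every direction.

Let $e$ be the direction with $\dot z_{j(a)}=b_a$ for each live $a$, and all other components zero. Then $\|e\|\le\sqrt J$. Along $e$, the arguments of live indices increase at rate at least 1. Hence every piece has derivative at most 0, and every piece with an argument at least 1 has derivative at most $-1$. The term $\sum_j\beta_j\|z_j\|$ has derivative at most $\beta$.

If every active piece has an argument at least 1, the direction $e$ proves the claim. Otherwise, let $P_t$ be an active piece all of whose arguments are smaller than 1. Then
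$$
-At-J/2\le P_t\le-At+2C_2\ell .
$$
For $r>t$ we have $P_r\le-At-22J$, so $P_r$ is not active. For $r<t$, the inequality $P_r\le P_t$ forces the $\Gamma$-terms of $P_r$ to sum to at least $22J$. One of its arguments is then at least 22. Since $|\hat\pi_a-\pi_a|\le20$, we obtain:
$$
\text{for every }r<t\text{ there is }a\in U(r)\text{ with }\min\{\pi_a,\hat\pi_a\}\ge1. \tag{13}
$$

*Case 1: $\|u-c_t\|>\ell/4$.* Take $\dot u=(c_t-u)/\|c_t-u\|$ and add $2C_2e$. By (13), every active piece has derivative at most $-C_2$. The derivative of $B_0$ is at most $C_1$. The total is at most $-1+2C_2\beta\le-1/2$, and the direction has norm at most $C\sqrt J$.

*Case 2: $\|u-c_t\|\le\ell/4$ and $\langle v_t,y\rangle<0.9$.* Here $B_0=-\langle v_t,y\rangle$. Along $\dot y=v_t-y$, its derivative is at most $-0.1$. The derivative of $P_t$ is at most 0, and that of every other piece is at most 40. After adding $40e$, all active pieces have derivative at most 0, by (13). The total is at most $-0.1+40\beta\le-0.05$, and the norm is at most $C\sqrt J$.

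*Case 3: $\langle v_t,y\rangle\ge0.9$.* Put $j=j(t)$. From $\hat\pi_t<1$ we get $5\langle b_t,z_j\rangle-4\|z_j\|<0$, so $z_j\ne0$. Take $\dot z_j=-z_j/\|z_j\|$. The arguments of index $t$ increase, and those of any other index of this block decrease at rate at most 1.

An active piece $P_r$ can therefore have positive derivative only if $U(r)$ contains a live index $a\ne t$ with $j(a)=j$. If no active piece contains such an index, the total derivative is at most $-\beta_j\le-\beta/J^2$.

Otherwise this index $a$ is unique, and $|a-t|\ge2^{j+1}$. Since $r\le t$, (12) rules out $a>t$. Thus $a^+<t$. By (13), some $a'\in U(a^+)$ satisfies $\min\{\pi_{a'},\hat\pi_{a'}\}\ge1$. We have $j(a')>j$, and every piece containing $a$ also contains $a'$.

Add the component $\dot z_{j(a')}=b_{a'}$. All active pieces now have derivative at most 0. The total derivative is at most $-\beta_j+\beta_{j(a')}\le-\beta/J^2$, and the direction has norm $\sqrt2$. ∎

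**Smoothing and hiding.** Set $\mu=c_1/J^2$, with $c_1$ a sufficiently small universal constant. Let $\tilde F$ be the Moreau envelope of $F+\iota_{\mathcal X}$ with parameter $\mu$.

For $t<T$, obtain $F_t$ from $F$ by deleting all pieces after $P_t$ and all $\Gamma$-terms with index $a\ge t$. Define its envelope $\tilde F_t$ in the same way. It depends only on $(b_a,v_a)_{a<t}$ and $(c_a)_{a\le t}$.

Let $\bar x$ be the projection of $x$ onto $\mathcal X$, with $y$-component $\bar y$. Call $x$ *$t$-blind* if

1. $\langle b_a,z_{j(a)}\rangle\le\frac12\|z_{j(a)}\|$ for all $a\ge t$;
2. $\langle c_a,u\rangle\le\frac\ell2\|u\|$ for all $a>t$;
3. $\langle v_t,\bar y\rangle\le\frac12$.

Condition 2 implies $\|u-c_a\|>\ell/2$ for all $a>t$.

**Lemma 9.** *Assume $\mathcal E$. Let $B$ be a $C_1$-smooth function of $(u,y)$ that equals $B_0$ on $\mathcal X$, and put $f=\tilde F+B$.*

*a) The functions $\tilde F$ and $f$ are $CJ^2$-smooth, and $f(0)-\inf f\le CJ\ell T$.*

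*b) If $x$ is $t$-blind for some $t<T$, then $\tilde F$ and $\tilde F_t$ have the same value and gradient at $x$, and $\|\nabla f(x)\|>\epsilon_0:=c_0/(2J^2)$.*

*Proof.* Smoothness follows from Lemma 10(c). The set $\mathcal X$ is the closure of its interior, so $\nabla B=\nabla B_0$ on $\mathcal X$. There we have $|B|\le1$ and $\|\nabla B\|\le C_2$. With $r=\|x-\bar x\|$,
$$
f(x)\ge-AT+\frac{r^2}{2\mu}-1-C_2r-\frac{C_1}{2}r^2\ge-AT-C .
$$
Since $f(0)\le0$, part a) follows.

For b), let $x'$ be the proximal point defining $\tilde F(x)$. It is the projection of $x-\mu\xi$ onto $\mathcal X$ for some $\xi\in\partial F(x')$. Hence $\|x'-\bar x\|\le C\mu\sqrt J\le1/10$. The same bound holds for the proximal point of $F_t$.

At $\bar x$ we have $\hat\pi_t\le-6$, and $\pi_a\le-16$ for $a\ge t$. These quantities remain negative at points of $\mathcal X$ within distance $1/10$ of $\bar x$. At such points $P_t\ge-At$, all later pieces are strictly smaller, and $F=F_t$. The two proximal points therefore coincide, which proves the first assertion. Moreover, $P_T$ is not active at $x'$.

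Suppose that $\|\nabla f(x)\|\le\epsilon_0$. Then
$$
\|x-x'\|/\mu=\|\nabla\tilde F(x)\|\le1+C_2+C_1\|x-x'\|,
$$
so $\|x-x'\|\le C\mu$. The vector $\nabla\tilde F(x)+\nabla B(x')$ is a subgradient of $F+B_0+\iota_{\mathcal X}$ at $x'$. Its norm is at most $\epsilon_0+CC_1\mu<c_0/J^2$, contradicting Lemma 8. ∎

### A.3 Two families of losses

We verify the properties below on $\mathcal E$.

**Family I: rare samples.** The use of rarely informative samples follows Arjevani et al. (2023). Here the rare term must also be convex. Take $\ell=1$ and $S\sim\operatorname{Bernoulli}(p)$. Define
$$
B:=-\sum_{a<T}E_{v_a}(u-c_a,y),\qquad H:=9C_1\,\Gamma\big(\|(u,y)\|/3\big),
$$
$$
f(x;s):=\tilde F-H+\frac sp\,(B+H). \tag{14}
$$
The function $B$ is $C_1$-smooth, equals $B_0$ on $\mathcal X$, and vanishes for $\|(u,y)\|>5/2$. The function $H$ is convex and $C_1$-smooth, and equals $\frac{C_1}2\|(u,y)\|^2$ for $\|(u,y)\|\le3$. Thus $B+H$ is locally convex everywhere, hence convex. Its gradient has norm at most $4C_1$.

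The losses (14) therefore have mean $\tilde F+B$, are $CJ^2$-weakly convex, and have gradient variance at most $16C_1^2/p$.

**Family II: biased signs.** A sample is $s=(k,\zeta_1,\dots,\zeta_{T-1})$. The coordinate $k$ is uniform on $\{1,\dots,m\}$. Given $k$, the $\zeta_a$ are independent signs with means $-\sqrt m\,v_{a,k}/\ell$. With $\eta:=\sqrt m\,y_k$, define
$$
B_s:=\ell^2\sum_{a<T}E_{\zeta_a}\Big(\frac{u-c_a}{\ell},\frac\eta\ell\Big),\qquad H_k:=9C_1\ell^2\,\Gamma\Big(\frac{|\eta|}{3\ell}\Big),
$$
$$
f(x;s):=\tilde F-\frac1m\sum_{i=1}^mH_i+B_s+H_k. \tag{15}
$$
As a function of $(u,\eta)$, $B_s$ is $C_1$-smooth. Its second derivative in the direction $(\dot u,\dot y)$ thus has absolute value at most $C_1(\|\dot u\|^2+m\dot y_k^2)$. Averaging shows that $B:=\mathbb E[B_S]$ is $C_1$-smooth. On $\mathcal X$ we have $|\eta|\le1\le\ell$, and substituting the means of the signs gives $B=B_0$.

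Next, $B_s$ vanishes for $|\eta|>2\ell$, while $H_k=\frac{C_1}2\eta^2$ for $|\eta|\le3\ell$. Hence $B_s+H_k+\frac{C_1}2\|u\|^2$ is convex. The average of the $H_i$ is $C_1$-smooth, and $\|\nabla(B_s+H_k)\|\le4C_1\ell\sqrt m$.

The losses (15) therefore have mean $\tilde F+B$, are $CJ^2$-weakly convex, and have noise bounded by $8C_1\ell\sqrt m$.

In both families the losses are differentiable. The terms added to $\tilde F$ are Lipschitz functions of $(u,y)$, and $\tilde F\ge-AT+\operatorname{dist}(\cdot,\mathcal X)^2/(2\mu)$. Adding a constant independent of the hidden vectors thus makes all losses nonnegative.

### A.4 Proof of Theorem 6

Put $\lambda=\log(1/\epsilon)$ and $d=\lceil C\lambda\rceil$, with $C$ large. With the parameters chosen at the end of the proof, $T$, the query budget $K$ and the stage length $\tau$ are at most $\epsilon^{-5}$. In particular, $J=O(\lambda)$ and $\mathbb P(\mathcal E^c)=o(1)$.

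Fix an algorithm with $K$ queries, and regard its output as an unanswered query number $K+1$. We run it against a *simulated oracle* that keeps a stage counter $t$. In stage $t$, this oracle replaces $\tilde F$ by $\tilde F_t$ and restricts the sum defining $B$ or $B_s$ to $a\le t$.

Suppose that $\mathcal E$ holds, the counter stays below $T$, and every simulated query is blind for its stage. By Lemma 9 and induction, the simulated and true runs coincide, and the output is not $\epsilon_0$-stationary. We estimate the probability of this event in the simulated run.

Up to any query made in stage $t$, the simulation has not used $(b_a)_{a\ge t}$ or $(c_a)_{a>t}$. These vectors are still independent and uniform. By Hoeffding's inequality, the probability that some query violates condition 1 or 2 is at most
$$
2T(K+1)e^{-d/8}=o(1).
$$
It remains to define the counter and to check condition 3.

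**Family I.** Start at $t=1$, and increase $t$ after answering each query to a sample with $s=1$. Answers for $s=0$ in stage $t$ do not involve $v_t$. Every query in stage $t$ is therefore chosen before $v_t$ is used. Condition 3 fails at some query with probability at most $(K+1)e^{-m/8}=o(1)$.

The algorithm touches at most $K$ samples, of which at most $pK$ have $s=1$ in expectation. If it has reuse $R$, each of these advances the counter at most $R$ times. By Markov's inequality, the counter reaches $T$ with probability at most $1/10$, provided that
$$
K\le\frac{T-1}{10pR}. \tag{16}
$$

**Family II.** Let each stage last $\tau:=\lfloor m\ell^2/16\rfloor$ queries. The counter stays below $T$ provided that
$$
K+1\le\tau(T-1). \tag{17}
$$
Fix $t$, and condition on all randomness except $v_t$ and the signs $\zeta_t(S_i)$. The queries of stage $t$ depend on these variables only through at most $\tau$ adaptively selected signs.

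Consider the reference law under which these signs are fair and independent of $v_t$. Under it, some query of stage $t$ violates condition 3 with probability at most $\tau e^{-m/8}$.

The likelihood ratio of the true law to the reference law, for $v_t$ and the revealed signs, is a product of at most $\tau$ factors. Under the reference law, each new factor is conditionally uniform on $\{1-1/\ell,1+1/\ell\}$. The second moment of the ratio is thus at most
$$
(1+\ell^{-2})^\tau\le e^{m/16}.
$$
By Cauchy–Schwarz, the true probability of a violation in stage $t$ is at most $\sqrt\tau\,e^{-m/32}$. The sum over all stages is $o(1)$.

In either family, under (16) or (17), the event that $\mathcal E$ holds and the algorithm fails has probability at least $0.9-o(1)$. Hence some fixed choice of hidden vectors in $\mathcal E$ makes it fail with probability greater than $1/3$.

**Parameters.** Put $\mathsf a=L\Delta/\epsilon^2$ and $\mathsf b=\sigma/\epsilon$. Our instances, started at 0, have smoothness and weak convexity constant $CJ^2$, initial gap at most $CJ\ell T$, and accuracy $\epsilon_0=c_0/(2J^2)$. Denote their noise level by $\sigma_0$. After rescaling the variable and the objective, they belong to the prescribed class, with $\rho_s=L$, whenever
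$$
CJ^7\ell T\le\mathsf a,\qquad CJ^2\sigma_0\le\mathsf b. \tag{18}
$$
Let $\mathsf b'=c\,\mathsf b/\lambda^2$, and let $T$ be the largest power of two not exceeding $c\,\mathsf a/(\lambda^7\ell)$.

For Family I, take $\ell=1$, $m=d$ and $p=(\mathsf b')^{-2}$. Then (18) holds, and (16) gives
$$
\mathsf K_R\ge\frac{c\,\mathsf a\,\mathsf b^2}{R\lambda^{11}}.
$$

For Family II, take $m=\lfloor\min\{n/2,(\mathsf b')^2\}\rfloor$ and $\ell=\mathsf b'/\sqrt m\ge1$. Again (18) holds, and (17) gives
$$
\mathsf K^{\rm b}_\infty\ge c\,m\ell^2T\ge\frac{c\,\mathsf a\,\mathsf b'\sqrt m}{\lambda^7}\ge\frac{c\,\mathsf a}{\lambda^{11}}\min\{\sqrt n\,\mathsf b,\ \mathsf b^2\}.
$$

For small $\epsilon$ and $n\ge C\lambda^2$, these choices satisfy $T\ge4$, $p\le1$, $m\ge d$ and $m+(J+1)d\le n$. Extending the losses by unused coordinates proves (7) and (8). ∎

## B Auxiliary Lemmas

**Lemma 10.** *The following standard results hold.*

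*a) (Pinelis, 1994.) Let $\bar X$ be the average of $N$ independent copies of a Euclidean random vector $X$, with $\|X\|\le\kappa$ and $\mathbb E\|X\|^2\le V$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$
\|\bar X-\mathbb EX\|\le C\big(\sqrt{Vt/N}+\kappa t/N\big).
$$
*For scalar $X\in[0,\kappa]$, taking $V=\kappa\,\mathbb EX$ gives $\bar X\le2\,\mathbb EX+C\kappa t/N$.*

*b) (Minsker, 2015.) Let $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$, with $\sigma\ge1$, and let $t\ge1$. A geometric median of means computed from $\lceil C\sigma^2t\rceil$ independent copies of $X$ lies within distance 1 of $\mathbb EX$ with probability at least $1-e^{-t}$.*

*c) (See Davis and Drusvyatskiy, 2019, Sec. 2.2.) Let $h$ be proper, closed and $\rho$-weakly convex, and let $0<\mu\le1/(2\rho)$. Then $x'=\operatorname{prox}_{\mu h}(x)$ is unique and 2-Lipschitz in $x$. The Moreau envelope $\min_w\{h(w)+\|w-x\|^2/(2\mu)\}$ has gradient $(x-x')/\mu\in\partial h(x')$. In particular, it is $(3/\mu)$-smooth.*
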